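# On a Short Route to the Copositive Reformulation of Standard Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze, Dür, de Klerk, Roos, Quist and Terlaky showed that maximizing a quadratic form over the standard simplex is equivalent to a linear problem over a section of the completely positive cone. They deduced this from a description of the extremal points of that section. We reverse the deduction. Exactness follows from a known averaging argument, and the extremality of the rank-one matrices is then the special case in which the objective is a negative squared distance. No argument about rank, kernels or positive semidefiniteness is needed. We also derive their theorems on affine-scaling directions, for a positive duality gap and linearly independent constraints, from one orthogonal decomposition, without operator square roots.

**Key words:** Copositive programming, Extremal points, Affine-scaling directions, Standard quadratic optimization

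## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix, let $e\in\mathbb R^n$ be the all-ones vector, and put $E=ee^\top$. The standard quadratic problem (standard QP) with data $A$ is

$$x^\top Ax\to\max!\quad\text{subject to}\quad x\in\Delta=\{x\in\mathbb R^n_+: e^\top x=1\}. \tag{1}$$

We equip the space $\mathcal S^n$ of symmetric matrices with the inner product $\langle S,X\rangle=\operatorname{trace}(SX)$, and denote the cone of completely positive matrices by

$$\mathcal K=\operatorname{conv}\{vv^\top: v\in\mathbb R^n_+\}.$$

Since $\langle S,vv^\top\rangle=v^\top Sv$, the dual cone $\mathcal K^*$ consists of the copositive matrices, that is, those $S$ with $v^\top Sv\ge0$ for all $v\in\mathbb R^n_+$.

The main result of Bomze et al. [2] is that (1) is reformulated exactly by

$$\langle A,X\rangle\to\max!\quad\text{subject to}\quad X\in\mathcal M=\{X\in\mathcal K:\langle E,X\rangle=1\}, \tag{2}$$

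and that the extremal points of $\mathcal M$ are precisely the matrices $xx^\top$ with $x\in\Delta$ [2, Lemma 5]. The dual of (2) is

$$y\to\min!\quad\text{subject to}\quad yE-A\in\mathcal K^*. \tag{3}$$

It is known that exactness alone follows from a normalization, see [1, 6]. The proofs of the full statement that we know add a second argument to show that every $xx^\top$ is extremal. Our observation is that this argument can be omitted, because its conclusion is an instance of exactness.

The note is arranged as follows. Section 2 treats the search directions of [2, Theorem 4] for general copositive programs. Section 3 proves the main result as Theorem 3, independently of Section 2, and then recovers the statements on search directions for standard QPs [2, Theorems 6–8]. Earlier work is compared with ours after the proofs, none of which relies on a cited result.

## 2. General copositive programs: search directions

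Let $A_0,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$. As in [2], assume that $E,A_1,\dots,A_m$ are linearly independent, and call their span $\mathcal L$. Consider the primal-dual pair

$$\langle A_0,X\rangle\to\max!\quad\text{subject to}\quad \langle E,X\rangle=1,\quad \langle A_i,X\rangle=b_i\ \ (1\le i\le m),\quad X\in\mathcal K, \tag{4}$$

$$y_0+b^\top y\to\min!\quad\text{subject to}\quad S=y_0E+\sum_{i=1}^m y_iA_i-A_0\in\mathcal K^*. \tag{5}$$

Given $X$, $S$ and a linear operator $\mathcal R$ on $\mathcal S^n$, an affine-scaling direction is a solution of

$$\begin{aligned}
\langle Z,dX\rangle&=0\quad\text{for all } Z\in\mathcal L,\\
dS&=E\,dy_0+\textstyle\sum_{i=1}^m A_i\,dy_i,\\
dX+\mathcal R\,dS&=-X.
\end{aligned} \tag{6}$$

THEOREM 1. *Let $X,S\in\mathcal S^n$ satisfy $g=\langle X,S\rangle>0$. Let $\mathcal H$ be a symmetric positive-semidefinite operator on $\mathcal S^n$ whose kernel is the line $\mathbb RS$, and put*

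$$\mathcal RY=\mathcal HY+\frac{\langle X,Y\rangle}{g}X.$$

*Then $\mathcal R$ is positive-definite, $\mathcal RS=X$, and (6) has exactly one solution. This solution satisfies*

$$\langle X+\alpha\,dX,\,S+\alpha\,dS\rangle=(1-\alpha)g\quad\text{for all }\alpha\in\mathbb R.$$

*Proof.* Clearly $\mathcal RS=X$. The symmetric form $[Y,Z]=\langle \mathcal RY,Z\rangle$ satisfies

$$[Z,Z]=\langle\mathcal HZ,Z\rangle+\langle X,Z\rangle^2/g.$$

Both terms are non-negative. The first is positive off the line $\mathbb RS$, and the second is positive at the non-zero points of that line. Hence $[\cdot,\cdot]$ is an inner product.

Substitute $P=-dS$ and $N=S+dS$. The last equation of (6) becomes $dX=-\mathcal RN$. The other two then say that $[N,\mathcal L]=0$ and that $P\in\mathcal L$, with coordinates $-dy_0,\dots,-dy_m$. So (6) describes the orthogonal decomposition $S=P+N$ with respect to $\mathcal L$ and $[\cdot,\cdot]$, which exists and is unique. Finally,

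$$\langle X+\alpha\,dX,\,S+\alpha\,dS\rangle=[P+(1-\alpha)N,\ (1-\alpha)P+N]=(1-\alpha)[S,S]=(1-\alpha)g.\qquad\square$$

The two components of $S$ also measure the progress in the two objectives.

COROLLARY 2. *Suppose in addition that $X$ and $S$ are feasible for (4) and (5), and that $A_0\notin\mathcal L$. Then along the solution of (6) the primal objective strictly increases and the dual objective strictly decreases.*

*Proof.* Since $S+A_0\in\mathcal L$, the two rates of change are

$$\langle A_0,dX\rangle=-\langle S,dX\rangle=[N,N],\qquad dy_0+b^\top dy=\langle X,dS\rangle=-[P,P].$$

Here $N\ne0$ because $S\notin\mathcal L$, and $P\neq0$ because $[P,E]=[S,E]=\langle X,E\rangle=1$. $\square$

REMARKS

The directions of Kojima and Tunçel [7, 10] are covered as well. For a symmetric positive-definite operator $\mathcal G$, put

$$\mathcal HY=\mathcal GY-\frac{\langle \mathcal GY,S\rangle}{\langle \mathcal GS,S\rangle}\,\mathcal GS. \tag{7}$$

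This operator is symmetric. By the Cauchy–Schwarz inequality for $\langle\mathcal G\,\cdot,\cdot\rangle$, we have $\langle\mathcal HY,Y\rangle\ge0$, with equality exactly on $\mathbb RS$. Thus Theorem 1 and Corollary 2 apply, and $\mathcal R$ is the operator $\mathcal Q_{\mathcal G}$ of [2, (12)].

In [2], uniqueness is obtained by eliminating variables and examining a Gram matrix, and the gap is expanded separately. Reading such directions as orthogonal projections is the established *v-space* method, see [10] and, for the monotonicity of both objectives, [7]. The shortest version we know is that of Myklebust and Tunçel [8, Section 2]. They transform the two problems by $\mathcal R^{-1/2}$ and $\mathcal R^{1/2}$, and refer to a quasi-Newton lemma for the definiteness of $\mathcal Q_{\mathcal G}$ [8, Theorem 4.1]. Our proof keeps the projection idea but needs neither the transformation nor that lemma.

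As in [2], these statements do not assert that a step of positive length stays inside the cones.

## 3. Standard quadratic problems: exactness and extremal points

We come to the main result. Write $y^*$ for the maximum in (1) and $\Omega$ for the set of maximizers.

THEOREM 3. *For every $A\in\mathcal S^n$ the following hold.*

(a) *Problem (2) has optimal value $y^*$, and its set of solutions is $\operatorname{conv}\{xx^\top:x\in\Omega\}$.*

(b) *Problem (3) attains its minimum, which equals $y^*$.*

(c) *The extremal points of $\mathcal M$ are exactly the matrices $xx^\top$ with $x\in\Delta$. Each of them is the unique maximizer of some linear function on $\mathcal M$.*

*Proof.* (a) Every non-zero vector of $\mathbb R^n_+$ is a positive multiple of a point of $\Delta$. So every $X\in\mathcal K$ is a finite sum $\sum_i\lambda_iu_iu_i^\top$ with $\lambda_i>0$ and $u_i\in\Delta$, and then $\langle E,X\rangle=\sum_i\lambda_i$. Hence

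$$\mathcal M=\operatorname{conv}\{uu^\top:u\in\Delta\}. \tag{8}$$

For $X\in\mathcal M$ we obtain $\langle A,X\rangle=\sum_i\lambda_i\,u_i^\top Au_i\le y^*$, with equality if and only if all $u_i$ lie in $\Omega$.

(b) By the same scaling, $yE-A$ is copositive if and only if $y-u^\top Au\ge0$ for all $u\in\Delta$, that is, $y\ge y^*$.

(c) Let $x\in\Delta$. The quadratic form

$$u\mapsto-\|u-(e^\top u)\,x\|^2 \tag{9}$$

equals $-\|u-x\|^2$ on $\Delta$, so $x$ is its only maximizer there. By (a), applied to the matrix of this form, $xx^\top$ is the only maximizer of a linear function on $\mathcal M$. It is therefore extremal.

Conversely, if $X$ is extremal, then $\mathcal M\setminus\{X\}$ is convex. By (8) this set cannot contain all $uu^\top$ with $u\in\Delta$, so $X$ is one of them. $\square$

In particular, (2) has an extremal solution, and every extremal solution $X$ yields the solution $x=Xe$ of (1).

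REMARKS

The arguments for (a) and (b) are known, and we do not claim to have shortened them. For (8), see Anstreicher and Burer [1] and, for general cones, Kim, Kojima and Toh [6, Theorem 3.2]. Part (b) is Bomze's criterion for global optimality, see [5, Theorem 2.1].

The simplification lies in (c). In [2], a decomposition $xx^\top=(1-\lambda)U+\lambda Z$ is tested against an orthogonal basis containing $x$. Semidefiniteness forces $U$ and $Z$ to have rank one. They are then factorized, their factors are shown to be parallel to $x$, and the constraint fixes the scale. Porumbel [9, Section 5.2.2] uses a perturbation argument for each inclusion. One may also quote the extremal rays of the semidefinite cone, but this only moves the kernel argument into the quoted result. Above, all of this is replaced by the fact that $x$ is the point of $\Delta$ nearest to $x$. The reversed order also makes it unnecessary to know that $\mathcal M$ is compact, or that linear functions attain their maxima at extremal points.

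The last assertion of (c) is not new: Dickinson [3] showed that all extremal rays of $\mathcal K$ are exposed. The matrix of (9) is $-(I-ex^\top)(I-xe^\top)$. Up to sign, it belongs to a family that Gökmen and Yıldırım [5, Lemma 3.3] use to construct standard QPs with a prescribed solution and an exact doubly non-negative relaxation. Linearizing squared distances by a lifting is familiar from computational geometry [4]. Our contribution is only the use of (9) to obtain (c) from (a). We know no source for this step, although something so elementary may have been noticed before.

It remains to specialize Section 2 to $m=0$ and $A_0=A$. We now write $y$ for the scalar $y_0$.

THEOREM 4. *Let $A$ and $E$ be linearly independent, let $X\in\mathcal M$ and $S=yE-A\in\mathcal K^*$, and suppose that $g=\langle X,S\rangle>0$. For $\mathcal H$ and $\mathcal R$ as in Theorem 1, the solution of (6) is*

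$$dy=-\Big(\langle\mathcal HE,E\rangle+\frac1g\Big)^{-1},\qquad dS=E\,dy,\qquad dX=-\Big(1+\frac{dy}{g}\Big)X-dy\,\mathcal HE. \tag{10}$$

*For every $\alpha>0$ we have $\langle A,X+\alpha\,dX\rangle>\langle A,X\rangle$ and $y+\alpha\,dy<y$.*

*Proof.* Here $\mathcal L=\mathbb RE$ and $[S,E]=1$, so the projection of $S$ onto $\mathcal L$ is $P=E/[E,E]$. Thus $dy=-1/\langle\mathcal RE,E\rangle$ and $dX=-X-dy\,\mathcal RE$. Inserting $\mathcal RE=\mathcal HE+X/g$ gives (10). The inequalities follow from Corollary 2. $\square$

This contains Theorems 6–8 of [2]. The first two assume that $\mathcal HE=\lambda\big(E-\frac{\langle E,S\rangle}{\langle S,S\rangle}S\big)$ with $\lambda>0$. Since $S=yE-A$, the quantities to be inserted in (10) are then

$$\langle\mathcal HE,E\rangle=\lambda\Big(n^2-\frac{\langle E,S\rangle^2}{\langle S,S\rangle}\Big),\qquad -\mathcal HE=\lambda\,\frac{\langle A,S\rangle E-\langle E,S\rangle A}{\langle S,S\rangle},$$

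which gives [2, (21)]. The third concerns the choice (7), and putting $Y=E$ there turns (10) into [2, (24)].

## 4. Conclusions

Every point of the simplex is the unique solution of some standard QP. For this reason, the averaging argument that proves exactness of the copositive reformulation also determines the extremal points of its feasible set, and the separate rank argument can be dropped. The accompanying theorems on search directions follow from one orthogonal decomposition of the dual slack matrix, whose two components give the dual and the primal improvement.

## References

1. Anstreicher, K.M. and Burer, S. (2010), Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Prog.* 124: 33–43.
2. Bomze, I.M., Dür, M., de Klerk, E., Roos, C., Quist, A.J. and Terlaky, T. (2000), On copositive programming and standard quadratic optimization problems. *J. Global Optimiz.* 18: 301–320.
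3. Dickinson, P.J.C. (2011), Geometry of the copositive and completely positive cones. *J. Math. Anal. Appl.* 380: 377–395.
4. Edelsbrunner, H. and Seidel, R. (1986), Voronoi diagrams and arrangements. *Discrete Comput. Geom.* 1: 25–44.
5. Gökmen, Y.G. and Yıldırım, E.A. (2020), On standard quadratic programs with exact and inexact doubly nonnegative relaxations. arXiv:2002.12659.
6. Kim, S., Kojima, M. and Toh, K.-C. (2019), A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems. arXiv:1901.02179.
7. Kojima, M. and Tunçel, L. (1998), Monotonicity of primal-dual interior-point algorithms for semidefinite programming problems. *Optimiz. Methods Softw.* 10: 275–296.
8. Myklebust, T. and Tunçel, L. (2014), Interior-point algorithms for convex optimization based on primal-dual metrics. arXiv:1411.2129.
9. Porumbel, D. (2022), Demystifying the characterization of SDP matrices in mathematical programming. arXiv:2210.13072.
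10. Tunçel, L. (2001), Generalization of primal-dual interior-point methods to convex optimization problems in conic form. *Found. Comput. Math.* 1: 229–254.
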